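\documentclass[10pt,journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\RR}{\mathbb R}
\newcommand{\EE}{\mathbb E}
\newcommand{\w}{\mathbf w}
\newcommand{\vs}{\mathbf v}
\newcommand{\X}{\mathbf X}
\newcommand{\F}{\mathbf F}
\newcommand{\G}{\mathbf G}
\newcommand{\I}{\mathbf I}
\newcommand{\ii}{\mathrm i}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator*{\argmin}{argmin}
\DeclareMathOperator{\prox}{prox}
\DeclareMathOperator{\dist}{dist}

\title{Asymptotically Sharp Convergence Conditions for Partial-Update
Multi-Agent Consensus Equilibrium with Smooth Convex Costs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Partial-update multi-agent consensus equilibrium (MACE) distributes a
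tomographic reconstruction over many nodes and replaces each local proximal map
by one warm-started pass of coordinate descent. Its known convergence theorem
covers strictly convex quadratic costs and an unspecified, sufficiently small
proximal parameter $\sigma$. In this paper, we treat all convex local costs with
$L$-Lipschitz gradients whose sum has a nonempty bounded set of minimizers. We
prove global convergence to the solution set under either of two explicit
conditions on $\sigma^2L$, the relaxation parameter $\rho$, and the number of
pixels $n$. The cost converges at rate $O(1/k)$, and the iterates converge
linearly under quadratic growth. Divergent quadratic examples show that both
conditions are asymptotically sharp. For fixed $\rho$ and $n\to\infty$, the
worst-case threshold for $\sigma^2L$ is asymptotic to
$\pi\sqrt{(1-\rho)/\rho}\,/\log n$. For fixed $n\ge4$ and $\rho\to0$, it has
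order $\rho^{-2/3}$. The guarantees extend to plug-and-play denoisers that are
proximal maps of convex functions, but not to all firmly non-expansive
denoisers.
\end{abstract}

\section{INTRODUCTION}

Model-based methods for computed tomography (CT) recover an image by minimizing
the sum of a data term and a prior term. When the system matrix exceeds the
memory of one node, the views can be divided among several nodes. Multi-agent
consensus equilibrium (MACE) \cite{Buzzard} then reconciles the local
reconstructions through a relaxed Douglas--Rachford iteration. However, every
step of this iteration asks each node for a proximal map, which is a
reconstruction problem in its own right.

Sridhar, Wang, Buzzard and Bouman \cite{Sridhar} removed this inner loop by
running a single warm-started pass of iterative coordinate descent (ICD). Their
main theorem \cite[Theorem II.2]{Sridhar} states that this \emph{partial-update}
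method converges for strictly convex quadratic costs when the proximal parameter
$\sigma$ is small enough. The argument perturbs eigenvalues at $\sigma=0$ and
gives no usable bound on $\sigma$. For edge-preserving priors, and for partial
updates with plug-and-play (PnP) priors \cite{Venkat}, their evidence of
convergence is experimental.

Other analyses of inexact splitting fall into two groups. The first group
requires a different inner step. Eckstein and Bertsekas \cite{EB} assume
summable errors, and Bredies and Sun \cite{BS} use symmetric linear solvers such
as symmetric Gauss--Seidel. Allen et al.\ \cite{Allen} study MACE with exact
proximal maps of strongly convex majorizers. Liu et al.\ \cite{Liu} allow a
fixed number of coordinate passes, but they need a strongly convex term and
enough passes to meet an error condition.

The second group keeps a single Gauss--Seidel pass inside the alternating
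direction method of multipliers (ADMM). Chen et al.\ \cite{CLLY} prove
convergence for two blocks with quadratic coupling, whereas three blocks can
already diverge \cite{CHYY,XuWang}. Hong et al.\ \cite{Hong} allow many blocks
and a smooth coupling term. However, they rely on an error bound, and their
constant dual step depends on the constant in that bound. None of these results
determines the admissible parameters of partial-update MACE.

In this paper, we analyze the algorithm of \cite{Sridhar} without modifying it.
We assume that the local costs are convex with $L$-Lipschitz gradients and that
the solution set is nonempty and bounded. We give two explicit sufficient
conditions for convergence to that set. The first permits every relaxation
parameter $\rho\in(0,1)$ and bounds $\sigma$. The second permits every $\sigma$
and bounds $\rho$. Neither involves the number of nodes, a strong convexity
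constant, or an error-bound constant.

We then construct divergent problems inside the quadratic class of
\cite{Sridhar}. They show that the first condition has the optimal leading
constant as the number of pixels grows, and that the second has the optimal
exponent as $\rho\to0$ for images with at least four pixels. Finally, we extend
the guarantees to PnP priors given by proximal maps of convex functions, which
may be nonsmooth.

The proofs use several established ideas. Lagrangian-type merit functions appear
in \cite{Liu,TP}, and the gap of an unfinished subproblem is tracked in
\cite{Hong}. Averaging monotonicity inequalities over past iterates is the idea
behind Zames--Falb multipliers \cite{ZF,LRP}. The factor $(\log n)/\pi$ comes
from triangular truncation \cite{ACN}, which Sun and Hong \cite{SunHong} applied
to coordinate descent on quadratics. Our contribution is a pair of Lyapunov
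functions that are accurate enough to reach the two thresholds, together with
the matching examples.

\section{Convergence of Partial Updates using Conventional Priors}

\subsection{The Reconstruction Problem}

Let $n\ge2$ be the number of pixels and $N\ge1$ the number of nodes. We minimize
\[
\Phi(x)=\sum_{i=1}^N f_i(x),\qquad x\in\RR^n,
\]
where $f_i$ contains the views stored at node $i$ and a share of the prior. We
make two assumptions.
\begin{itemize}
\item[(H1)] Each $f_i:\RR^n\to\RR$ is convex, and $\nabla f_i$ is $L$-Lipschitz
for some $L>0$.
\item[(H2)] The set $S$ of minimizers of $\Phi$ is nonempty and bounded.
\end{itemize}
Assumption (H1) covers weighted least squares with a Gaussian or Huber prior. It
also covers the Q-GGMRF prior \cite{Thibault} with potential
$t^2/(1+|t/c|^{2-p})$, $1\le p\le2$.

We say that $\Phi$ has \emph{quadratic growth} if
$\Phi(x)-\min\Phi\ge\mu\dist(x,S)^2$ on a neighborhood of $S$, for some
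$\mu>0$. Strictly convex quadratic costs satisfy (H1) and (H2) and have
quadratic growth.

\subsection{The Partial-Update Iteration}

For $\sigma>0$, the exact agent $F_i(v)$ is the minimizer of
\begin{equation}\label{eq:local}
y\mapsto f_i(y)+\frac{\|y-v\|^2}{2\sigma^2}.
\end{equation}
The partial update $\tilde F_i(v;X)$ starts at $y=X$ and minimizes
\eqref{eq:local} exactly over each coordinate in turn, visiting every coordinate
once. We allow the order of the coordinates to depend on the node and on the
iteration. The order $1,\dots,n$ is called the \emph{natural order}.

Boldface symbols denote stacks of $N$ images or $N$ agents. Let $\bar\w$ be the
average of the components of $\w$, and let $\G\w$ consist of $N$ copies of
$\bar\w$. For $\rho\in(0,1)$, the iteration of \cite{Sridhar} is
\begin{equation}\label{eq:alg}
\begin{aligned}
\vs^{(k)}&=(2\G-\I)\w^{(k)},\\
\X^{(k+1)}&=\tilde\F(\vs^{(k)};\X^{(k)}),\\
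\w^{(k+1)}&=\rho\,(2\X^{(k+1)}-\vs^{(k)})+(1-\rho)\w^{(k)}.
\end{aligned}
\end{equation}
Its \emph{state} is $(\w^{(k)},\X^{(k)})$, and its reconstruction is
$x^{(k)}=\bar\w^{(k)}$. The standard initialization is $\X^{(0)}=\G\w^{(0)}$.
The exact MACE solutions form the set
\begin{equation}\label{eq:E}
\mathcal E=\bigl\{(\w,\X):\ \text{for some }x^*\in S,\
w_i=x^*-\sigma^2\nabla f_i(x^*)\text{ and }X_i=x^*\text{ for all }i\bigr\}.
\end{equation}

\subsection{Explicit Convergence Conditions}

Define
\[
a=\sigma^2L,\qquad c_j=4^{-j}\binom{2j}{j},\qquad
\ell_n=\sum_{j=0}^{n-2}c_j^2,\qquad
\Lambda=\min\Bigl\{(n-1)a,\ \frac{\ell_n^2a^2}{4}\Bigr\}.
\]
The sums $\ell_n$ are Landau's constants. Wallis' inequality
$c_j^2\le1/(\pi j)$ gives
\begin{equation}\label{eq:ell}
1\le\ell_n\le1+\frac{1+\log n}{\pi},
\end{equation}
where $\log$ is the natural logarithm.

\begin{theorem}\label{thm:main}
Assume (H1) and (H2). Let $\sigma>0$ and $\rho\in(0,1)$ satisfy at least one of
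the conditions
\begin{align}
a&\le\frac{1}{\ell_n+2/\rho}\sqrt{\frac{1-\rho}{\rho}},\label{eq:A}\\
\rho&\le\frac{1}{144\,(1+\Lambda)\sqrt{1+a}}.\label{eq:B}
\end{align}
Then the following hold for every initial state and all coordinate orders.
\begin{itemize}
\item[(i)] The distance from the state of \eqref{eq:alg} to $\mathcal E$ tends
to zero, and $\Phi(x^{(k)})-\min\Phi=O(1/k)$. In particular, if $\Phi$ has a
unique minimizer, then the state converges to the exact MACE solution.
\item[(ii)] If $\Phi$ has quadratic growth, then the state converges to a point
of $\mathcal E$ with error $O(\theta^k)$ for some $\theta\in(0,1)$.
\end{itemize}
\end{theorem}
\begin{proof}
Appendix~\ref{app:pre} contains the common estimates. Conditions \eqref{eq:A}
and \eqref{eq:B} are treated in Appendices~\ref{app:A} and~\ref{app:B}.
\end{proof}

The constants in the two rates may depend on the problem and on the initial
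state. The conditions themselves depend only on $a$, $\rho$ and $n$. Notice that
\eqref{eq:B} can be met for every $\sigma$.

\subsection{Sharpness of the Conditions}

Exact MACE converges for all $\sigma>0$ and $\rho\in(0,1)$. The next theorem
shows that partial updates lose this property even for quadratic costs.

\begin{theorem}\label{thm:div}
There is an absolute constant $\rho_0>0$ with the following property. Let
$\sigma,L>0$ and $\rho\in(0,1)$, and suppose that either
\begin{itemize}
\item[(a)] $N\ge2$ and
$\displaystyle \frac{a\log n}{\pi}>
\Bigl(1+\frac a2\Bigr)\sqrt{\frac{1-\rho+a/2}{\rho}}$, or
\item[(b)] $N=2$, $n\ge4$, $\rho\le\rho_0$ and $a\ge6\rho^{-2/3}$.
\end{itemize}
Then there are strictly convex quadratics $f_i$ satisfying (H1) for which
\eqref{eq:alg}, in the natural order, has an eigenvalue of modulus greater than
one. With the standard initialization, the state grows exponentially for almost
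every $\w^{(0)}$.
\end{theorem}
\begin{proof}
See Appendix~\ref{app:div}.
\end{proof}

To compare the two theorems, let $a^*(n,\rho)$ be the supremum of those $a$ for
which conclusion (i) holds for every $N$, every problem satisfying (H1) and (H2)
with $\sigma^2L\le a$, every initial state, and all coordinate orders.

\begin{corollary}\label{cor:sharp}
For each $\rho\in(0,1)$,
\begin{equation}\label{eq:sharp1}
\lim_{n\to\infty}a^*(n,\rho)\log n=\pi\sqrt{\frac{1-\rho}{\rho}}.
\end{equation}
For $n\ge4$ and $\rho\le\rho_0$,
\begin{equation}\label{eq:sharp2}
(144\,n\rho)^{-2/3}-1\le a^*(n,\rho)\le6\rho^{-2/3}.
\end{equation}
Both statements remain true if $a^*$ is defined using only strictly convex
quadratics, the natural order, and the standard initialization.
\end{corollary}
\begin{proof}
Take $a=c/\log n$ with $n$ large. If $c<\pi\sqrt{(1-\rho)/\rho}$, then
\eqref{eq:A} holds by \eqref{eq:ell}. If $c>\pi\sqrt{(1-\rho)/\rho}$, then
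Theorem~\ref{thm:div}(a) applies. This proves \eqref{eq:sharp1}. Since
$1+\Lambda\le n(1+a)$, condition \eqref{eq:B} holds whenever
$144\,n\rho(1+a)^{3/2}\le1$. Together with Theorem~\ref{thm:div}(b), this proves
\eqref{eq:sharp2}.
\end{proof}

For example, the two-dimensional experiments in \cite{Sridhar} use $n=512^2$ and
$\rho=0.8$. For these values, the theorems give $0.064\le a^*\le0.17$. This is a
worst-case threshold. Our examples are not built from CT geometries, and a
particular scanner may tolerate a larger $\sigma$. We also do not determine the
best constant in \eqref{eq:sharp2}.

\section{Partial Updates with Plug-and-Play Priors}

MACE-PnP applies a denoiser $H:\RR^n\to\RR^n$ after averaging \cite{Sridhar}.
Thus $\G$ is replaced in \eqref{eq:alg} by the map $\G_H$ that returns $N$
copies of $H(\bar\w)$, and the reconstruction is $x^{(k)}=H(\bar\w^{(k)})$. We
continue to write $\sigma$ for the parameter of the local agents, which is
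denoted by $\sqrt N\sigma$ in the PnP section of \cite{Sridhar}.

\begin{theorem}\label{thm:pnp}
Let $h:\RR^n\to\RR\cup\{+\infty\}$ be proper, closed and convex, and let
\[
H(x)=\argmin_y\Bigl\{h(y)+\frac{N\|y-x\|^2}{2\sigma^2}\Bigr\}.
\]
Assume (H1), and assume (H2) for $\Phi=\sum_if_i+h$. If \eqref{eq:A} or
\eqref{eq:B} holds, then partial-update MACE-PnP satisfies both conclusions of
Theorem~\ref{thm:main} for this $\Phi$, for every initial state and all
coordinate orders.
\end{theorem}
\begin{proof}
Appendices~\ref{app:pre}--\ref{app:B} are written for general $h$.
Theorem~\ref{thm:main} is the case $h=0$.
\end{proof}

Consequently, Corollary~\ref{cor:sharp} also holds for this larger class. Total
variation and positivity constraints are covered when they are imposed through
$h$. Constraints imposed inside the ICD pass are not covered.

With exact agents, it suffices that $H$ be firmly non-expansive and that an
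equilibrium exist \cite[Lemma III.2]{Sridhar}. With partial updates, no choice
of parameters gives such a guarantee.

\begin{proposition}\label{prop:fne}
Let $\sigma,L>0$ and $\rho\in(0,1)$ be arbitrary, and let $N=1$ and $n=4$. There
are a quadratic $f_1$ satisfying (H1) and a linear firmly non-expansive $H$ such
that the equilibrium is unique, but the state of partial-update MACE-PnP grows
exponentially. This occurs in the natural order, with
$\X^{(0)}=\G_H(\w^{(0)})$, for almost every $\w^{(0)}$.
\end{proposition}
\begin{proof}
See Appendix~\ref{app:div}.
\end{proof}

\appendices

\section{}\label{app:pre}

We first fix notation, estimate the error of one ICD pass, and reduce the
convergence theorems to the construction of a Lyapunov function.

\subsection{Notation}

We drop boldface and set $\delta=2\rho$. On $\RR^{nN}$, define
\[
f(X)=\sigma^2\sum_{i=1}^Nf_i(X_i),\qquad
g(X)=\begin{cases}\sigma^2h(x),&X=(x,\dots,x),\\
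+\infty,&\text{otherwise.}\end{cases}
\]
Write $\prox_f(v)=\argmin_X\{f(X)+\frac12\|X-v\|^2\}$. Then $\F=\prox_f$,
$\G_H=\prox_g$, and $\nabla f$ is $a$-Lipschitz. Let $J=f+g$, with minimum
$J_*$ and set of minimizers $\mathcal S=\{(x,\dots,x):x\in S\}$. Since $J$ is
closed and convex, (H2) implies that its sublevel sets are compact.

Proximal maps are monotone and non-expansive, and their reflections are
non-expansive \cite{BC}. We also use the standard inequalities
\cite[Theorem 2.1.5]{Nesterov}
\begin{gather}
\frac{\|\nabla f(X')-\nabla f(X)\|^2}{2a}
\le f(X')-f(X)-\ip{\nabla f(X)}{X'-X}\le\frac a2\|X'-X\|^2,\label{eq:smooth}\\
\|\nabla f(X')-\nabla f(X)\|^2
\le a\ip{\nabla f(X')-\nabla f(X)}{X'-X}.\label{eq:coco}
\end{gather}

To each $w\in\RR^{nN}$ we attach the quantities
\begin{equation}\label{eq:exact}
z=\prox_g(w),\quad p=w-z\in\partial g(z),\quad v=z-p,\quad
\hat X=\prox_f(v),\quad R=z-\hat X=p+\nabla f(\hat X).
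\end{equation}
The fixed points of exact MACE are the zeros of $R$. These are the points
$w=z-\nabla f(z)$ with $z\in\mathcal S$, in agreement with \eqref{eq:E}.

A subscript $k$ now denotes the iteration. Put $w_k=\w^{(k)}$ and
$X_k=\X^{(k+1)}$, so that $X_k$ is the output of the pass with input $v_k$.
Then \eqref{eq:alg} gives
\begin{equation}\label{eq:w}
w_{k+1}=w_k-\delta r_k,\qquad r_k:=z_k-X_k=R_k+\nu_k,\qquad
\nu_k:=\hat X_k-X_k.
\end{equation}

Both Lyapunov functions are built from
\[
\mathcal L(X,z)=f(X)+\ip{\nabla f(X)}{z-X}+g(z).
\]
Let $p\in\partial g(z)$ and $q=\nabla f(X)$. By \eqref{eq:smooth} and the
subgradient inequalities at the point of $\mathcal S$ nearest to $z$,
\begin{equation}\label{eq:sandwich}
J(z)-\frac a2\|z-X\|^2\le\mathcal L(X,z)\le J_*+\|p+q\|\dist(z,\mathcal S).
\end{equation}
For a second pair $(X',z')$ with $g(z')<\infty$, let $q'=\nabla f(X')$ and
$B=f(X')-f(X)-\ip{q}{X'-X}\ge0$. Using $g(z)-g(z')\le\ip{p}{z-z'}$, we get
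\begin{equation}\label{eq:Ldiff}
\mathcal L(X,z)-\mathcal L(X',z')\le\ip{p+q}{z-z'}+\ip{q-q'}{z'-X'}-B.
\end{equation}

\subsection{The Error of One Pass}

The next lemma is the triangular truncation bound \cite{ACN} in the form that we
need for Lipschitz maps. Its proof uses the known square-root factorization of
the summation matrix; see, e.g., \cite{FHU}.

\begin{lemma}\label{lem:trunc}
Let $\Theta:\RR^n\to\RR^n$ be $\theta$-Lipschitz. Let $y^0,\dots,y^m$ have
pairwise orthogonal increments, and let $u_1,\dots,u_m$ be orthonormal. With
$\gamma=\sum_{j=0}^{m-1}c_j^2$,
\[
\sum_{s=1}^m\ip{\Theta(y^s)-\Theta(y^0)}{u_s}^2
\le\theta^2\gamma^2\|y^m-y^0\|^2.
\]
\end{lemma}
\begin{proof}
We have $(1-x)^{-1/2}=\sum_{j\ge0}c_jx^j$ and
$(1-x)^{1/2}=1-\sum_{j\ge1}b_jx^j$, where $b_j=c_{j-1}-c_j=c_{j-1}/(2j)$. Both
sequences are positive and decreasing, and $\sum_jb_j=1$. Let $T$ be the
$m\times m$ lower triangular Toeplitz matrix with first column
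$(1,-b_1,-b_2,\dots)$. Its inverse is lower triangular Toeplitz with first
column $(c_0,c_1,\dots)$. The matrix $Z=T^TT$ satisfies
\[
Z_{st}=-b_{t-s}+\sum_{j=1}^{m-t}b_jb_{j+t-s}\le0\quad(s<t),\qquad
(Z\mathbf 1)_s=c_{s-1}-\sum_{j=1}^{m-s}b_jc_{s-1+j}\ge0.
\]
For vectors $\xi^0,\dots,\xi^m$, put $(T\xi)_t=\sum_sT_{ts}(\xi^s-\xi^0)$. Then
\[
\sum_t\|(T\xi)_t\|^2=\sum_s(Z\mathbf 1)_s\|\xi^s-\xi^0\|^2
+\sum_{s<t}(-Z_{st})\|\xi^s-\xi^t\|^2,
\]
which is a nonnegative combination of squared distances. For
$\xi^s=\Theta(y^s)$, it follows that
\[
\sum_t\|(T\xi)_t\|^2\le\theta^2\sum_t\|(Ty)_t\|^2
=\theta^2\sum_t\Bigl\|\sum_{j\le t}c_{t-j}(y^j-y^{j-1})\Bigr\|^2
\le\theta^2\gamma\|y^m-y^0\|^2.
\]
The last step uses the orthogonality of the increments. Finally,
$\xi^s-\xi^0=\sum_{t\le s}c_{s-t}(T\xi)_t$. The Cauchy--Schwarz and Bessel
inequalities therefore give
$\sum_s\ip{\xi^s-\xi^0}{u_s}^2\le\gamma\sum_t\|(T\xi)_t\|^2$.
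\end{proof}

\begin{lemma}\label{lem:pass}
Let $X=\tilde\F(v;X')$, $d=X-X'$, $q=\nabla f(X)$ and $e=v-X-q$. Then
\begin{align}
\|e\|&\le\frac{a\ell_n}{2}\|d\|,\label{eq:gain}\\
f(X)-f(X')&\le\ip{q+e}{d}-\frac{\|e\|^2}{2(n-1)a}.\label{eq:energy}
\end{align}
\end{lemma}
\begin{proof}
The square of \eqref{eq:gain} and the inequality \eqref{eq:energy} can be summed
over the nodes. So we may take $N=1$ and relabel the coordinates in the order of
the pass. Let $y^0=X',y^1,\dots,y^n=X$ be the successive images. Exact
minimization in coordinate $s$ gives $\partial_sf(y^s)+X_s-v_s=0$, so
\[
e_s=\partial_sf(y^s)-\partial_sf(y^n).
\]
By \eqref{eq:coco}, the map $\Theta(y)=\nabla f(y)-\frac a2y$ is
$\frac a2$-Lipschitz. Since $y^s$ and $y^n$ agree in coordinate $s$, we also
have $e_s=\Theta_s(y^s)-\Theta_s(y^n)$, and $e_n=0$. Lemma~\ref{lem:trunc},
applied with $m=n-1$ to the path $y^n,y^{n-1},\dots,y^1$, gives
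\eqref{eq:gain}.

Next, let $\omega^s=\nabla f(y^s)-\nabla f(y^{s-1})$. By \eqref{eq:smooth},
\[
f(y^s)-f(y^{s-1})\le(q_s+e_s)d_s-\frac{\|\omega^s\|^2}{2a}.
\]
Since $e_s=-\sum_{j>s}\omega^j_s$, we have
$\|e\|^2\le(n-1)\sum_j\|\omega^j\|^2$. Summing over $s$ gives
\eqref{eq:energy}.
\end{proof}

We write $d_k,q_k,e_k$ for these quantities in the pass from $X_{k-1}$ to $X_k$.
Since $X_k=\prox_f(v_k-e_k)$, we have $\|\nu_k\|\le\|e_k\|$.

\subsection{A Convergence Criterion}

\begin{lemma}\label{lem:crit}
Let $V_k\ge0$ be nonincreasing, let $D_k\ge0$, and let $\EE_k$ denote a weighted
average over the iterations $0,\dots,k$. Suppose that, for some $C$ and all
$k\ge2$,
\begin{gather}
J(z_k)-J_*+\EE_k[J(z)-J_*]+\|R_k\|^2+\|\nu_k\|^2\le CV_k,\label{eq:c1}\\
V_k\le CD_k\Bigl(D_k+\sqrt{\EE_k\dist(z,\mathcal S)^2}\Bigr),\label{eq:c2}\\
D_k^2\le C(V_{k-1}-V_{k+1}).\label{eq:c3}
\end{gather}
Then conclusions (i) and (ii) of Theorem~\ref{thm:main} hold.
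\end{lemma}
\begin{proof}
The constant $C$ may change from line to line. The sequence $z_k$ is bounded by
\eqref{eq:c1}, and $D_k$ is bounded by \eqref{eq:c3}. Hence \eqref{eq:c2} gives
$V_k\le CD_k$, and so $V_{k-1}\ge V_{k+1}+cV_{k+1}^2$ for some $c>0$. As long as
$V_{k+1}>0$, this yields
\[
\frac1{V_{k+1}}-\frac1{V_{k-1}}\ge\frac{c}{1+cV_1}.
\]
Therefore $V_k=O(1/k)$. Since $J(z_k)=\sigma^2\Phi(x^{(k)})$, the rate in (i)
follows from \eqref{eq:c1}. Moreover, $R_k$ and $\nu_k$ tend to zero, and
$\dist(z_k,\mathcal S)\to0$ by compactness and lower semicontinuity. The
identities
\begin{equation}\label{eq:recover}
w_k=z_k+R_k-\nabla f(z_k-R_k),\qquad X_k=z_k-R_k-\nu_k,
\end{equation}
together with \eqref{eq:w}, show that $(w_{k+1},X_k)$ approaches $\mathcal E$.

Under quadratic growth, $\dist(z,\mathcal S)^2\le C(J(z)-J_*)$ on any fixed
bounded set, because $J-J_*$ has a positive lower bound outside a neighborhood
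of $\mathcal S$. Then \eqref{eq:c1} and \eqref{eq:c2} give
$V_k\le CD_k(D_k+\sqrt{V_k})$, so $V_k\le CD_k^2$. By \eqref{eq:c3},
$V_{k+1}\le C(V_{k-1}-V_{k+1})$, and $V_k$ decays geometrically. So do $R_k$,
$\nu_k$ and $w_{k+1}-w_k$. Thus $w_k$, $z_k=\prox_g(w_k)$ and $X_k$ converge at
a geometric rate. The limit of the state lies in the closed set $\mathcal E$.
\end{proof}

\section{}\label{app:A}

\begin{proof}[Proof of Theorems~\ref{thm:main} and~\ref{thm:pnp} under
\eqref{eq:A}]
Define
\[
P(r,e)=\|e\|^2+(\delta-1)\ip re+\tfrac12\|r\|^2,\qquad
V_k=(3-\delta)\bigl(\mathcal L(X_k,z_k)-J_*\bigr)+P(r_k,e_k).
\]

\emph{Step 1: an identity.} Fix $k\ge1$. Unmarked symbols refer to iteration $k$
and primed symbols to iteration $k-1$. Put
\[
t=p+q,\qquad\zeta=z-z',\qquad\eta=q-q',\qquad u=t+d/2.
\]
Since $X=z-p-q-e$, we have $r=t+e$ and $r'=t+e+d-\zeta$. By \eqref{eq:w},
$p-p'=-\delta r'-\zeta$. Hence $t'=t+\zeta-\eta+\delta r'$, and
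\[
e'=r'-t'=(1-\delta)r'-(t+\zeta-\eta).
\]
The value $P(r,e)$ is unchanged when $e$ is replaced by $(1-\delta)r-e$.
Therefore
\[
P(r,e)=P(t+e,\,e),\qquad P(r',e')=P(t+e+d-\zeta,\ t+\zeta-\eta).
\]
Expanding in the five vectors $t,e,d,\zeta,\eta$ now gives
\begin{equation}\label{eq:identity}
\begin{aligned}
&(3-\delta)\bigl(\ip t\zeta+\ip\eta{r'}\bigr)+P(r,e)-P(r',e')\\
&\qquad=-\ip ed+(2-\delta)\ip\zeta{r'}-\tfrac12\|\zeta\|^2
-\delta\|u\|^2-\frac{1-\rho}{2}\|d\|^2
+\delta\|e\|^2+\ip{\eta}{4u+2e-\eta}.
\end{aligned}
\end{equation}

\emph{Step 2: descent.} By \eqref{eq:Ldiff}, $V_k-V_{k-1}$ is at most the left
side of \eqref{eq:identity} minus $(3-\delta)B$. We have $B\ge0$, and
\eqref{eq:energy} gives $B\ge-\ip ed$. Since $3-\delta>1$, it follows that
$-\ip ed-(3-\delta)B\le0$. Monotonicity of $\prox_g$ gives
$\delta\ip\zeta{r'}=-\ip{z-z'}{w-w'}\le0$. Young's inequality gives
\[
4\ip\eta u-\|\eta\|^2\le\frac4\delta\|\eta\|^2+\frac{4\delta}{4+\delta}\|u\|^2.
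\]
Using $\|\eta\|\le a\|d\|$ and \eqref{eq:gain}, we obtain
\[
V_k-V_{k-1}\le-\frac{\delta^2}{4+\delta}\|u\|^2
-\frac12\Bigl[1-\rho-a^2\Bigl(\rho\ell_n^2+2\ell_n+\frac4\rho\Bigr)\Bigr]\|d\|^2.
\]
Condition \eqref{eq:A} says that $a^2(\rho\ell_n^2+4\ell_n+4/\rho)\le1-\rho$.
Hence
\[
V_k-V_{k-1}\le-\frac{\delta^2}{4+\delta}\|u\|^2-a^2\ell_n\|d\|^2.
\]
Set $D_k^2=\|r_k\|^2+\|e_k\|^2$. By \eqref{eq:gain} and $r=u-d/2+e$, we get
$D_k^2\le C(V_{k-1}-V_k)$. So $V_k$ is nonincreasing and \eqref{eq:c3} holds.

\emph{Step 3: bounds on $V_k$.} Completing the square gives
\[
P(r,e)=\Bigl\|e+\frac{\delta-1}2r\Bigr\|^2+\Bigl(\frac14+\rho(1-\rho)\Bigr)\|r\|^2.
\]
By \eqref{eq:A}, $2a\le\sqrt{\rho(1-\rho)}\le\frac14+\rho(1-\rho)$. The lower
bound in \eqref{eq:sandwich} therefore yields
\[
V_k\ge J(z_k)-J_*+\Bigl\|e_k+\frac{\delta-1}2r_k\Bigr\|^2+\frac a2\|r_k\|^2.
\]
Let $\EE_k$ be evaluation at iteration $k$. Since $\|\nu_k\|\le\|e_k\|$ and
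$R_k=r_k-\nu_k$, inequality \eqref{eq:c1} follows. The upper bound in
\eqref{eq:sandwich}, with $p_k+q_k=r_k-e_k$, gives \eqref{eq:c2}.
Lemma~\ref{lem:crit} completes the proof.
\end{proof}

\section{}\label{app:B}

\begin{proof}[Proof of Theorems~\ref{thm:main} and~\ref{thm:pnp} under
\eqref{eq:B}]
Here $a$ may be large, and we average over past iterations. Put
\[
\Lambda_1=1+\Lambda,\qquad M=8(1+a),\qquad K=3M+1.
\]
Condition \eqref{eq:B} implies
\begin{equation}\label{eq:small}
\delta\le\frac1{72\Lambda_1},\qquad72M\Lambda_1^2\delta^2\le\frac19.
\end{equation}

\emph{Step 1: tracking the exact agents.} Define $\varepsilon_k\ge0$ by
\[
\varphi_k(X)=f(X)+\tfrac12\|X-v_k\|^2,\qquad
\varepsilon_k^2=2\bigl(\varphi_k(X_k)-\min\varphi_k\bigr).
\]
The function $\varphi_k$ is $1$-strongly convex with minimizer $\hat X_k$, and
$\nabla\varphi_k(X_k)=-e_k$. Thus $\|\nu_k\|\le\varepsilon_k\le\|e_k\|$. By
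Lemma~\ref{lem:pass},
\begin{equation}\label{eq:dec}
2\bigl(\varphi_k(X_{k-1})-\varphi_k(X_k)\bigr)
\ge\|d_k\|^2+\frac{\|e_k\|^2}{(n-1)a}
\ge\frac{\|e_k\|^2}{\Lambda}\ge\frac{\varepsilon_k^2}{\Lambda}.
\end{equation}
Let $\omega=\|v_{k+1}-v_k\|$. For every $Y$, strong convexity gives
\[
\varphi_{k+1}(X_k)-\varphi_{k+1}(Y)
\le\tfrac12\varepsilon_k^2-\tfrac12\|Y-\hat X_k\|^2
+\omega\bigl(\varepsilon_k+\|Y-\hat X_k\|\bigr)
\le\tfrac12(\varepsilon_k+\omega)^2.
\]
Take $Y=\hat X_{k+1}$ and use \eqref{eq:dec} at iteration $k+1$ to get
$(1+1/\Lambda)\varepsilon_{k+1}^2\le(\varepsilon_k+\omega)^2$. The map
$w\mapsto v$ is non-expansive, so $\omega\le\delta(\|R_k\|+\varepsilon_k)$. Also
$(1+1/\Lambda)^{-1/2}\le1-1/(2\Lambda_1)$. With \eqref{eq:small}, these bounds
give
\[
\varepsilon_{k+1}\le\Bigl(1-\frac1{3\Lambda_1}\Bigr)\varepsilon_k+\delta\|R_k\|.
\]
By convexity of the square,
\begin{equation}\label{eq:track}
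\varepsilon_{k+1}^2-\varepsilon_k^2
\le\frac1{3\Lambda_1}\bigl(9\Lambda_1^2\delta^2\|R_k\|^2-\varepsilon_k^2\bigr).
\end{equation}

\emph{Step 2: a two-point inequality.} With the notation \eqref{eq:exact},
define $\hat q=\nabla f(\hat X)$ and
\[
\Psi(w)=\mathcal L(\hat X,z)-J_*+\tfrac12\|R\|^2.
\]
For any two points $w,w'$, let $\Delta$ denote the value of a quantity at $w$
minus its value at $w'$. Since $w-R=\hat X+p$, monotonicity of $\partial g$ and
\eqref{eq:coco} give
\begin{equation}\label{eq:firm}
\ip{\Delta w}{\Delta R}-\|\Delta R\|^2
=\ip{\Delta z}{\Delta p}+\ip{\Delta\hat X}{\Delta\hat q}
\ge\frac{\|\Delta\hat q\|^2}{a}.
\end{equation}
By \eqref{eq:Ldiff} and $\Delta z=\Delta w-\Delta R+\Delta\hat q$,
\begin{align}
\Psi(w)-\Psi(w')
&\le\ip R{\Delta w}+\ip{\Delta\hat q}{2R-\Delta R}-\tfrac12\|\Delta R\|^2\notag\\
&\le\ip R{\Delta w}+\tfrac14\|R\|^2+\tfrac92\|\Delta\hat q\|^2\notag\\
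&\le\ip R{\Delta w}+\tfrac14\|R\|^2
+M\bigl(\ip{\Delta w}{\Delta R}-\|\Delta R\|^2\bigr).\label{eq:two}
\end{align}

\emph{Step 3: averaging.} For any function $\psi$ of $w$, define
\[
\EE_0\psi=\psi(w_0),\qquad\EE_{k+1}\psi=(1-\delta)\EE_k\psi+\delta\psi(w_k).
\]
Put
\[
\bar R_k=\EE_kR,\quad\tilde R_k=R_k-\bar R_k,\quad
\tilde w_k=w_k-\EE_kw,\quad b_k=\tilde w_k+\bar R_k,\quad
\Gamma_k=\EE_k\ip wR-\ip{\EE_kw}{\bar R_k}.
\]
Averaging \eqref{eq:firm} over both points shows that
\begin{equation}\label{eq:var}
\Gamma_k\ge\EE_k\|R\|^2-\|\bar R_k\|^2\ge0.
\end{equation}
The definitions and \eqref{eq:w} give the recursions
\begin{equation}\label{eq:rec}
\bar R_{k+1}=\bar R_k+\delta\tilde R_k,\qquad
b_{k+1}=(1-\delta)b_k-\delta\nu_k,\qquad
\Gamma_{k+1}=(1-\delta)\bigl(\Gamma_k+\delta\ip{\tilde w_k}{\tilde R_k}\bigr).
\end{equation}
We omit the index $k$ on the right sides of the next three estimates. Taking
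$w=w_k$ in \eqref{eq:two} and averaging over $w'$ gives
\[
\frac{\EE_{k+1}\Psi-\EE_k\Psi}{\delta}
\le\ip R{\tilde w}+\tfrac14\|R\|^2
+M\bigl(\Gamma+\ip{\tilde w}{\tilde R}-\|\tilde R\|^2\bigr).
\]
Define
\[
W_k=\EE_k\Psi+\frac{2M}{1-\delta}\Gamma_k+\frac K2\|\bar R_k\|^2.
\]
Using \eqref{eq:rec}, $\tilde w=b-\bar R$ and $K=3M+1$, we obtain
\[
\frac{W_{k+1}-W_k}{\delta}
\le-\|\bar R\|^2+\ip{\bar R}b+K\ip b{\tilde R}+\tfrac14\|R\|^2
-M\Gamma-\Bigl(M-\frac{K\delta}2\Bigr)\|\tilde R\|^2.
\]
We insert the bounds
\[
\ip{\bar R}b\le\tfrac14\|\bar R\|^2+\|b\|^2,\qquad
K\ip b{\tilde R}\le\frac M2\|\tilde R\|^2+\frac{K^2}{2M}\|b\|^2,\qquad
\tfrac14\|R\|^2\le\tfrac12\|\bar R\|^2+\tfrac12\|\tilde R\|^2.
\]
Since $M\ge8$ and $\delta\le1/72$, we have $1+K^2/(2M)\le6M$ and
$(1+K\delta)/2\le M/4$. Hence
\begin{equation}\label{eq:W}
\frac{W_{k+1}-W_k}{\delta}
\le-\tfrac14\bigl(\|\bar R\|^2+M\|\tilde R\|^2\bigr)-M\Gamma+6M\|b\|^2.
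\end{equation}

\emph{Step 4: the Lyapunov function.} Let
\[
V_k=W_k+7M\|b_k\|^2+24M\delta\Lambda_1\varepsilon_k^2,\qquad
D_k^2=\|\bar R_k\|^2+\Gamma_k+\|b_k\|^2+\varepsilon_k^2.
\]
By \eqref{eq:rec} and convexity,
$\|b_{k+1}\|^2-\|b_k\|^2\le\delta(\varepsilon_k^2-\|b_k\|^2)$. Combining this
with \eqref{eq:track}, \eqref{eq:W} and \eqref{eq:small} gives
\[
\frac{V_{k+1}-V_k}{\delta}
\le-\tfrac14\bigl(\|\bar R_k\|^2+M\|\tilde R_k\|^2\bigr)+\tfrac19\|R_k\|^2
-M\bigl(\Gamma_k+\|b_k\|^2+\varepsilon_k^2\bigr).
\]
Since $M\ge8$, we have
$\|R_k\|^2\le\frac98(\|\bar R_k\|^2+M\|\tilde R_k\|^2)$. Therefore
$V_{k+1}-V_k\le-\delta D_k^2/8$, which proves monotonicity and \eqref{eq:c3}.

The lower bound in \eqref{eq:sandwich} and \eqref{eq:var} give
\[
V_k\ge\EE_k[J(z)-J_*]+M\,\EE_k\|R\|^2+24M\delta\Lambda_1\varepsilon_k^2.
\]
The average $\EE_{k+1}$ gives weight at least $\delta$ to iteration $k$, so
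\[
V_k\ge V_{k+1}\ge\delta\bigl(J(z_k)-J_*+M\|R_k\|^2\bigr).
\]
These two bounds prove \eqref{eq:c1}. Finally, the upper bound in
\eqref{eq:sandwich}, the Cauchy--Schwarz inequality and
$\EE_k\|R\|^2\le D_k^2$ prove \eqref{eq:c2}. Lemma~\ref{lem:crit} completes the
proof.
\end{proof}

\section{}\label{app:div}

All examples have $f_i(x)=x^TQ_ix/(2\sigma^2)$ with $0\preceq Q_i\preceq aI$.
Let $U_i$ be the strictly upper triangular part of $Q_i$, and let $Q$ and $U$ be
the corresponding block diagonal matrices. In the natural order,
\eqref{eq:alg} becomes
\begin{equation}\label{eq:lin}
(I+Q-U)X^+=(2G-I)w-UX,\qquad w^+=w+\delta(X^+-Gw).
\end{equation}
We begin with three observations.

\emph{Eigenvalues.} Let $|\lambda|>1$ and $s=(\lambda-1)/\delta$, so that
$s\ne0,-1$. Suppose that $Y\ne0$ satisfies
\begin{equation}\label{eq:eig}
\Bigl[Q-(1-\lambda^{-1})U+\frac s{1+s}G+\Bigl(1+\frac1s\Bigr)(I-G)\Bigr]Y=0.
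\end{equation}
Then $w=GY/(1+s)+(I-G)Y/s$ and $X=Y/\lambda$ form an eigenvector of
\eqref{eq:lin} with eigenvalue $\lambda$.

\emph{Initialization.} A left eigenvector $(\alpha,\beta)$ of \eqref{eq:lin}
with eigenvalue $\lambda\ne0$ cannot annihilate all the states $(w,Gw)$. To see
this, put $\psi=(I+Q-U)^{-T}(\delta\alpha+\beta)$. The eigenvector equations are
\[
\lambda\alpha=(I-\delta G)\alpha+(2G-I)\psi,\qquad\lambda\beta=-U^T\psi.
\]
If $\alpha+G\beta=0$, then $G\alpha=\alpha$ and $\psi=(\lambda-1+\delta)\alpha$.
Hence $\lambda\alpha=(\lambda-1+\delta)GU^TG\alpha$. The matrix $GU^TG$ is
nilpotent, because on the range of $G$ it acts as the average of the strictly
triangular matrices $U_i^T$. So $\alpha=\psi=\beta=0$, a contradiction. Thus an
eigenvalue with $|\lambda|>1$ forces exponential growth for almost every
$\w^{(0)}$ under the standard initialization.

\emph{Perturbation.} Suppose that matrices depending analytically on a complex
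variable converge locally uniformly, and that the determinant of the limit is
not identically zero. By Hurwitz's theorem, every zero of that determinant is a
limit of points at which the approximating matrices are singular. We apply this
fact to rescaled Schur complements.

\begin{proof}[Proof of Theorem~\ref{thm:div}(a)]
Let $C$ be the symmetric $n\times n$ Toeplitz matrix with zero diagonal and
\[
C_{jl}=\frac{2\sin(\pi(j-l)/2)}{\pi(j-l)},\qquad j\ne l.
\]
These are the Fourier coefficients of $\operatorname{sign}(\cos\theta)$, so
$\|C\|\le1$. Let $C_-$ be the strictly lower triangular part of $C$. For the
unit vector with entries $y_j=(-\ii)^j/\sqrt n$,
\[
y^*C_-y=\ii m_n,\qquad m_n=\frac2\pi\sum_{j=1,3,5,\dots}\chi(j),\qquad
\chi(x)=\max\{1/x-1/n,\,0\}.
\]
Since $\chi$ is convex, the trapezoidal rule gives
\[
2\sum_{j=1,3,5,\dots}\chi(j)-\chi(1)\ge\int_1^\infty\chi(x)\,dx=\log n-\chi(1).
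\]
Therefore $m_n\ge(\log n)/\pi$.

Put $d=a/2$ and give every node the matrix $Q_i=d(I+tC)$. For $0\le t<1$ we have
$0\prec Q_i\preceq aI$. Take $Y=(Y_1,-Y_1,0,\dots,0)$ and
$\lambda=e^{2\ii\phi}$. After multiplication by $e^{\ii\phi}$, equation
\eqref{eq:eig} reads $Z(\phi,t)Y_1=0$, where
\[
Z(\phi,t)=\Bigl((1+d)e^{\ii\phi}-\frac{\ii\rho}{\sin\phi}\Bigr)I
+td\bigl(e^{\ii\phi}C_-+e^{-\ii\phi}C_-^T\bigr).
\]
Choose $\phi_0\in(0,\pi/2)$ with $\sin^2\phi_0=\rho/(1+d)$, and let
$c=(1+d)\cos\phi_0>0$. Then $Z(\phi_0,t)$ is Hermitian and $Z(\phi_0,0)=cI$. The
hypothesis says that $a(\log n)/\pi>(1+d)\cot\phi_0$, so
\[
y^*Z(\phi_0,1)y=c-am_n\sin\phi_0<0.
\]
Hence $Z(\phi_0,t_0)$ has a nonzero kernel $\mathcal N$ for some $t_0\in(0,1)$.

At $(\phi_0,t_0)$, the derivative $\partial_\phi Z$ equals a Hermitian matrix
plus $2\ii cI$. So its compression $A$ to $\mathcal N$ has eigenvalues with
imaginary part $2c$. The compression of $\partial_tZ$ to $\mathcal N$ is
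$-(c/t_0)I$. Now consider $Z(\phi_0+\epsilon\xi,t_0+\epsilon)$ as
$\epsilon\downarrow0$. Its block on $\mathcal N^\perp$ has a bounded inverse,
and its off-diagonal blocks are $O(\epsilon)$. Its Schur complement on
$\mathcal N$, divided by $\epsilon$, therefore tends to $\xi A-(c/t_0)I$. This
limit is singular at a point with $\operatorname{Im}\xi<0$. For small
$\epsilon$, we obtain $t<1$ and a singular $Z(\phi,t)$ with
$\operatorname{Im}\phi<0$. Then $|\lambda|>1$.
\end{proof}

The last two examples use an orthogonal $4\times4$ matrix $[E\ F]$, where
\[
F^T=\begin{bmatrix}1/\sqrt2&1/2&0&-1/2\\0&1/2&1/\sqrt2&1/2\end{bmatrix}.
\]
Let $U_0$ be the strictly upper triangular part of $EE^T=I-FF^T$. Direct
multiplication gives
\begin{equation}\label{eq:Wmat}
W:=F^TU_0F=-\tfrac18(2I+\Omega),\qquad
\Omega=\begin{bmatrix}0&1\\-1&0\end{bmatrix}.
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:div}(b)]
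First let $n=4$. Write $\rho=13\tau^3$, so that $\delta=26\tau^3$, and set
\[
Q_1=(\tau^{-1}E+F)(\tau^{-1}E+F)^T,\qquad
Q_2=(\tau^{-1}E-F)(\tau^{-1}E-F)^T.
\]
Both matrices have norm $1+\tau^{-2}$. Their half-sum is $\tau^{-2}EE^T+FF^T$,
and their half-difference is $\tau^{-1}(EF^T+FE^T)$. Take $s=\tau\xi$, with
$\xi$ in a small fixed disk about $\ii$. Uniformly on this disk,
\[
(1-\lambda^{-1})U_j=26\tau^2\xi U_0+O(\tau^3),\qquad j=1,2.
\]
In \eqref{eq:eig}, substitute
\[
Y=(y+y',\,y-y'),\qquad y=Fy_1+\tau Ey_3,\qquad y'=\tau Ey_2+Fy_4.
\]
Apply $F^T$ and $\tau E^T$ to the half-sum of the two block equations to get the
first and third rows below. Apply $\tau E^T$ and $\tau F^T$ to their
half-difference to get the second and fourth rows. The system for
$(y_1,y_2,y_3,y_4)$ has the matrix
\[
\begin{bmatrix}
\bigl(1+\frac{\tau\xi}{1+\tau\xi}\bigr)I-26\tau^2\xi W&I&0&0\\
I&(1+\tau/\xi+\tau^2)I&0&0\\
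0&0&I&I\\
0&0&\tau I&(2\tau+1/\xi)I
\end{bmatrix}+O(\tau^3).
\]
The block belonging to $(y_2,y_3,y_4)$ has a bounded inverse as $\tau\to0$. The
Schur complement on $y_1$ is
\[
\tau(\xi+\xi^{-1})I+\tau^2\bigl[(1-\xi^2-\xi^{-2})I-26\xi W\bigr]+O(\tau^3).
\]
Set $\xi=\ii+\tau\eta$ and divide by $\tau^2$. The limit is
$(2\eta+3)I-26\ii W$. By \eqref{eq:Wmat}, $W$ has the eigenvalue $-(2+\ii)/8$,
so the limit is singular at $\eta=\frac18-\frac{13}4\ii$. For all small $\tau$,
equation \eqref{eq:eig} therefore has a nonzero solution with
$\operatorname{Re}s>0$. Then $|\lambda|=|1+\delta s|>1$.

For $n>4$, append zero rows and columns to $Q_1$ and $Q_2$, which preserves this
eigenvalue. For small $\rho$,
\[
1+\tau^{-2}=1+(13/\rho)^{2/3}<6\rho^{-2/3}\le a.
\]
So we can add a small positive multiple of $I$ to both matrices and obtain
$0\prec Q_j\preceq aI$. By continuity, the spectral radius remains greater than
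one.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:fne}]
Let $Q=aEE^T$, $B=-F\Omega F^T$ and $H=(I+\epsilon B)^{-1}$ with $\epsilon>0$.
The matrix $B$ is skew-symmetric, so $\ip{Hx}{x}=\|Hx\|^2$ and $H$ is firmly
non-expansive. An equilibrium image $z=Hw$ satisfies $(Q+\epsilon B)z=0$, whose
only solution is zero.

The iteration is \eqref{eq:lin} with $H$ in place of $G$. For
$\lambda=1+\delta s$, put $w=(I+\epsilon B)z$ and $X=(z+sw)/\lambda$. This state
is an eigenvector if $z\ne0$ lies in the kernel of
\[
\bigl(Q-(1-\lambda^{-1})aU_0\bigr)\bigl(I+s(I+\epsilon B)\bigr)
+s(I+\epsilon B)+\epsilon B.
\]
Take $s=\epsilon\xi$ and use the basis $[E\ F]$. The $E$ block tends to $aI$,
and the off-diagonal blocks are $O(\epsilon)$. The Schur complement on the $F$
block, divided by $\epsilon$, tends to $\xi(I-\delta aW)-\Omega$. By
\eqref{eq:Wmat}, this limit is singular at
\[
\xi=\frac{\ii}{1+\delta a/4+\ii\delta a/8},
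\]
which has positive real part. For small $\epsilon$, there is thus an eigenvalue
$\lambda_\epsilon$ with $|\lambda_\epsilon|>1$, and $\lambda_\epsilon\to1$.

Suppose that, along a sequence $\epsilon\to0$, a corresponding unit left
eigenvector annihilated all the states $(w,Hw)$. A limit of these vectors would
be a left eigenvector of \eqref{eq:lin}, with $G=I$ and eigenvalue $1$, that
annihilates all the states $(w,w)$. We excluded this above. Hence, for small
$\epsilon$, the state grows exponentially for almost every $\w^{(0)}$.
\end{proof}

\end{document}
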